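\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ld}[2]{\mathrm{depth}^{(#1)}_{#2}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{On Logical Depth and the Error Term in the\\ Time-Bounded Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logical depth is defined by means of incompressible programs, but it is
usually explained as the running time of an almost shortest program. Whether
the two agree depends on the coding theorem with a time bound $d$. The known
form of that theorem, with polynomial slowdown and under a hardness
hypothesis, loses $O(\log d)$ bits. For deep strings this can be nearly the
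length $n$ of the string. We assume that $\mathrm E$ requires exponential-size
circuits with $\Sigma_2^p$ gates, and reduce the loss to $O(\log n)$ for every
$d$, apart from $d^{O(1)}$ exceptional strings of Kolmogorov complexity
$O(\log d)$. Under this hypothesis, at every significance level up to the
complexity of the string, logical depth equals the running time of almost
shortest programs, up to a polynomial in the time and $O(\log n)$ in the
significance. At higher levels it suffices to multiply the significance by
$1+\delta$ as well, with a polynomial of degree $O(1/\delta)$. These results
allow an auxiliary input. With auxiliary input and relative to a random oracle
they need no hypothesis, and the loss $\log n$, the complexity threshold
$\log d$ and the degree $1/\delta$ are all optimal up to constant factors.
\end{abstract}

\section{Introduction}

Logical depth measures the time needed to produce a string from a plausible
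description. A description can be plausible because it is almost as short as
possible. It can also be plausible because it is one of very many longer
descriptions that together are as probable as a short one. If time is free
there is no difference, since the many long programs can be traded for a
single short program. The usual way to make this trade runs all of them and
takes exponential time.

We ask what the trade costs if time is not free. Is a string that is produced
quickly by chance also produced quickly by an almost shortest program? The
cost has to be counted in bits as well as in steps, because a few extra bits
can change the depth drastically.

\subsection{Related Work}

Bennett \cite{Be88} considered defining depth by almost shortest programs. He
rejected this because it ignores the number of programs, and used
incompressible programs instead. He showed that his definition is close to one
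in terms of $Q^d(x)$, the probability that a random program prints $x$ within
$d$ steps. Antunes, Souto and Vit\'anyi \cite{ASV13} compare these last two
versions and study the instability of depth. They point out that the relation
with the computational depth $K^d(x)-K(x)$ of \cite{AFMV06}, and hence with
almost shortest programs, depends on an open problem from \cite{LV08}: does
\begin{equation}\label{eq.problem}
K^d(x)=-\log Q^d(x)
\end{equation}
hold with a small additive error? Without time bounds this is Levin's Coding
Theorem \cite{Le74}. In \cite{ASV17} incompressible programs are at one point
identified with shortest ones. Vit\'anyi \cite{Vi19} explains why this is not
valid for general machines.

If an arbitrary computable slowdown is allowed, then \eqref{eq.problem} holds
with constant error \cite{JLL94}; see also \cite{BP24}. This suffices when
time is measured on the Busy Beaver scale, as in \cite{ABST17}. For polynomial
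slowdown the basic result is due to Antunes and Fortnow \cite{AF09}. If
exponential time is not infinitely often in subexponential space, then their
argument gives
\begin{equation}\label{eq.AF}
K^{d^{O(1)}}(x)\le -\log Q^d(x)+O(\log d).
\end{equation}
With public random bits no hypothesis is needed \cite{LOZ22}. For private
random bits there is an average-case result if one-way functions do not exist
\cite{HLN24}.

The last term of \eqref{eq.AF} is the seed of a pseudorandom generator. The
same term occurs in the low-error hitting-set generators of \cite{AIKS16}, and
a generator for circuits of size $d$ cannot have a seed of length $o(\log d)$.
The term is harmless for shallow strings, where $d$ is polynomial in $n=|x|$.
For deep strings it is not small: at $d=2^{n/\log n}$ it is of order
$n/\log n$.

Our proof uses the hashing of \cite{AF09} and two other known ideas. Goldreich
and Wigderson \cite{GW02} extract advice that is usually good from the input
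itself. In bits-back coding \cite{HC93} the freedom in the choice of a
codeword is used to carry other information.

\subsection{Results}

We assume a standard hardness hypothesis (H), which follows from that of
\cite{AF09}: the class $\mathrm E$ requires exponential-size circuits with
$\Sigma_2^p$ gates. Then, for every time bound $d$ and auxiliary input $y$,
\begin{equation}\label{eq.main}
K^{d^{O(1)}}(x|y)\le -\log Q^d(x|y)+O(\log n)
\end{equation}
for all but $d^{O(1)}$ strings $x$, each of which has $K(x|y)=O(\log d)$
(Theorem~\ref{th.coding}). A string with $K(x|y)\ge\delta n$ satisfies
\eqref{eq.main} for every $d$, with exponent $O(1/\delta)$
(Corollary~\ref{cor.dense}). For polynomial $d$ this is \eqref{eq.AF}, and for
exponential $d$ it is routine. The new range is everything in between. We
still write the seed into the program, but we choose it to be a fingerprint of
$x$. It is then used twice, and the second use saves as many bits as the seed
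costs.

It follows, under (H), that Bennett's depth at a significance level
$b\le K(x|y)$ is the running time of almost shortest programs, up to a
polynomial in the time and $O(\log n)$ in the significance. For arbitrary $b$
one can take significance $(1+\delta)b+O(\log n)$ and a polynomial of degree
$O(1/\delta)$ (Theorem~\ref{th.depth}).

Relative to a random oracle these theorems hold without a hypothesis, and with
auxiliary input they are optimal up to constant factors
(Theorem~\ref{th.oracle} and Corollary~\ref{cor.oracle}). In particular the
exceptional strings exist there, and for every fixed polynomial slowdown the
coding theorem fails on some of them by a term linear in $n$. Without
auxiliary input, a second and less standard hypothesis removes all exceptions
(Theorem~\ref{th.noaux}).

We do not obtain \eqref{eq.problem} with the same $d$ on both sides. Nor do we
remove (H) from \eqref{eq.main}; doing so would separate $\mathrm{EXP}$ from
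$\mathrm{BPP}$ (Remark~\ref{rem.needed}).

Section~\ref{sect.prel} fixes notation and states the tools.
Section~\ref{sect.versions} defines the versions of logical depth.
Section~\ref{sect.coding} proves the upper bounds, and
Section~\ref{sect.exceptions} treats the exceptional strings.

\section{Preliminaries}\label{sect.prel}

Strings are finite and binary, and logarithms are to base two. The letter $x$
always denotes a string of length $n$, and we assume $n\ge2$. The auxiliary
string $y$ is arbitrary and is omitted when empty. Hidden constants may depend
on the reference machine, on the hypotheses and on the oracle if there is one.
They do not depend on $x,y,d,b$ or $\delta$.

\subsection{Kolmogorov Complexity}

For background see \cite{LV08}. As in \cite{ASV13}, the reference machine $U$
is an optimal prefix Turing machine with an auxiliary tape. Given a suitable
fixed header, it simulates $t$ steps of any multitape prefix machine in
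$O(t\log t)$ steps, with a constant-factor increase in space. In one step it
reads at most one program bit and prints at most one bit. We write
$U^d(p,y)=x$ if it halts with output $x$ within $d$ steps, and put
\[
K^d(x|y)=\min\{|p|:U^d(p,y)=x\},\qquad
Q^d(x|y)=\sum_{U^d(p,y)=x}2^{-|p|}.
\]
Omitting the time bound gives $K(x|y)$ and $Q(x|y)$. Clearly
$-\log Q^d(x|y)\le K^d(x|y)$, so only one direction of \eqref{eq.problem} is
in question. The Coding Theorem states that
\begin{equation}\label{eq.levin}
K(x|y)=-\log Q(x|y)+O(1).
\end{equation}
If $Q^d(x|y)>0$ then $n\le d$. A computation of $d$ steps sees only the first
$d$ symbols of $y$, so the length of $y$ plays no role in the time bounds
below. The \emph{literal} program for $x$ has length $n+O(\log n)$ and runs in
time $n^{O(1)}$.

\subsection{Pseudorandomness}

A $\Sigma_2^p$ gate decides a fixed complete problem for
$\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. Our hypothesis is the following.
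\begin{itemize}
\item[(H)] There are $\alpha>0$ and a language in
$\mathrm E=\mathrm{DTIME}(2^{O(m)})$ such that, for all large $m$, no circuit
of size $2^{\alpha m}$ with $\Sigma_2^p$ gates decides the language on inputs
of length $m$.
\end{itemize}
We use three published results. Only the first depends on (H).

\begin{fact}[\cite{NW94,IW97,KM02}]\label{f.prg}
Assume {\rm(H)}. For all large $t$ there is a map
$G_t:\bits^\sigma\to\bits^t$ with $\log t\le\sigma=O(\log t)$, computable
uniformly in time $t^{O(1)}$, such that every circuit $C$ of size at most $t$
with $\Sigma_2^p$ gates satisfies
\[
\bigl|\Pr_s[C(G_t(s))=1]-\Pr_w[C(w)=1]\bigr|\le 1/t .
\]
\end{fact}
The strings $s$ of length $\sigma$ are called \emph{seeds}.

\begin{fact}[\cite{St83,JVV86}]\label{f.count}
For every ordinary circuit $C(v,r)$ of size $t$ and every $\theta>0$ there is
a circuit of size $t^{O(1)}$ with {\rm SAT} gates that accepts $v$ if
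$\Pr_r[C(v,r)=1]\ge\theta$, and rejects $v$ if this probability is at most
$\theta/2$.
\end{fact}
This is approximate counting with its random bits fixed to a choice that works
for every $v$.

\begin{fact}[\cite{GUV09}]\label{f.disp}
For $2\le2\sigma\le n$ there is a map, computable in time $n^{O(1)}$ uniformly
in $\sigma$, that assigns to each $z\in\bits^n$ a list $\Gamma(z)$ of
$D=n^{O(1)}$ strings of length $\sigma$, with the following property. If
$B\subseteq\bits^\sigma$ and $|B|\le2^{\sigma-1}$, then fewer than
$2^{2\sigma}$ strings $z$ have $\Gamma(z)\subseteq B$.
\end{fact}
Namely, \cite{GUV09} gives an extractor for min-entropy $2\sigma$ with
$\sigma$ output bits and error $1/4$ that uses $O(\log n)$ random bits. Let
$\Gamma(z)$ list its values on $z$. If $2^{2\sigma}$ strings had
$\Gamma(z)\subseteq B$, then it would fail on the uniform distribution on
them.

\section{Three Versions of Logical Depth}\label{sect.versions}

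The first two versions below are those of \cite{Be88,ASV13}. The third is the
running time of almost shortest programs.

\begin{definition}
The logical depths of $x$ given $y$ at significance level $b\ge0$ are
\begin{align*}
\ld1b(x|y)&=\min\{d: Q^d(x|y)\ge2^{-b}Q(x|y)\},\\
\ld2b(x|y)&=\min\{d: U^d(p,y)=x\text{ for some $p$ with }|p|\le K(p|y)+b\},\\
\ld3b(x|y)&=\min\{d: K^d(x|y)\le K(x|y)+b\}.
\end{align*}
\end{definition}

The next lemma is Bennett's \cite[Lemma 3]{Be88}. We recall the proof, since
we need it with an auxiliary input and with an oracle.

\begin{lemma}\label{l.bennett}
{\rm(i)} $\ld2{b+O(1)}(x|y)\le\ld1b(x|y)$.
{\rm(ii)} $\ld1{b+O(\log(b+2))}(x|y)\le\ld2b(x|y)$.
\end{lemma}
\begin{proof}
(i) Applying $U$ twice shows that
$\sum_{U(p,y)=x}2^{-K(p|y)}=O(Q(x|y))$. Let $d=\ld1b(x|y)$. If every $p$ with
$U^d(p,y)=x$ has $K(p|y)<|p|-b-a$, then this sum is at least
$2^{b+a}Q^d(x|y)\ge2^aQ(x|y)$. Hence $a=O(1)$.

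(ii) For an integer $i\ge0$, let $W_i$ consist of the programs whose output
$z$ and running time $t$ satisfy $Q^t(z|y)<2^{-i}Q(z|y)$. This set can be
enumerated from $i$ and $y$. Give a program $p$ weight $2^{-|p|}$. The members
of $W_i$ with output $z$ have total weight at most $2^{-i}Q(z|y)$, so $W_i$
has weight at most $2^{-i}$. Therefore each $p\in W_i$ satisfies
$K(p|y)\le|p|-i+O(\log(i+2))$. Let $p$ witness $d=\ld2b(x|y)$. If
$Q^d(x|y)<2^{-i}Q(x|y)$ then $p\in W_i$, and so $i\le b+O(\log(b+2))$.
\end{proof}

\begin{remark}\label{rem.easy}
Every program $p$ for $x$ has $K(p|y)\ge K(x|y)-O(1)$. This and
\eqref{eq.levin} give $\ld i{b+O(1)}(x|y)\le\ld3b(x|y)$ for $i=1,2$. The
problem is to bound version 3 by the other two.
\end{remark}

\section{The Time-Bounded Coding Theorem}\label{sect.coding}

In this section we assume (H). We begin with the routine case, in which there
is enough time to list all probable strings. The only point that needs care is
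that the program must not contain $d$.

\begin{lemma}\label{l.list}
If $Q^d(x|y)\ge2^{-k}$ for an integer $k\ge1$, then
$K^T(x|y)\le k+O(\log(k+1))$ with $T=(d2^k)^{O(1)}$.
\end{lemma}
\begin{proof}
Given $k$ and $y$, we build a list in stages $j=1,2,\ldots$ At stage $j$ let
$t=2^{a(j+k)}$, with $a$ a large constant. For every seed $s$, run $U$ for
$2^j$ steps with $G_t(s)$ on the program tape. Append each string that is the
output for at least a fraction $2^{-k-1}$ of the seeds and is not yet listed.

By Fact~\ref{f.prg}, the fraction of seeds that give $z$ differs from
$Q^{2^j}(z|y)$ by at most $2^{-k-2}$. Thus every listed $z$ has
$Q(z|y)\ge2^{-k-2}$, and the list never has more than $2^{k+2}$ members. The
string $x$ is listed by stage $\lceil\log d\rceil$, which ends within
$(d2^k)^{O(1)}$ steps. The program for $x$ gives $k$, followed by the position
of $x$ in $k+2$ bits.
\end{proof}

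For the remaining case we arrange pseudorandom samples in a table. Fix $y$, a
power of two $d\ge2$, and integers $k\le n\le d$. Let $a$ be a large constant
and $G=G_{d^a}$. Its seed length satisfies $\log d\le\sigma=O(\log d)$.
Suppose that $2\sigma\le k$.

For $r\in\bits^d$, run $U$ for $d$ steps with $r$ on the program tape. Let
$S(r)$ be the output if the machine halts with an output of length $n$, and
$0^n$ otherwise. Call $z\in\bits^n$ \emph{heavy} if
$\Pr_r[S(r)=z]\ge2^{-k}$.

Take $\Gamma$ and $D$ from Fact~\ref{f.disp}. A seed $s$ \emph{matches} $z$ if
$s\in\Gamma(z)$. Let $\mu(s)$ be the probability that $s$ matches $S(r)$, and
call $s$ \emph{selective} if $\mu(s)\le4D2^{-\sigma}$. Since
$\sum_s\mu(s)\le D$, at least three quarters of the seeds are selective.

Put $\ell=48Dn$. A \emph{key} is a sequence $h_1,\ldots,h_{n+2}$ of
polynomials of degree less than $\ell$ over the field with $2^{d+3}$ elements.
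This field can be constructed in time $d^{O(1)}$ \cite{Sh90}. We regard the
strings of length $k+3$ as distinct field elements, and we cut the values of
$h_i$ to $d$ bits. For a random key the $h_i$ are independent, and the values
of each are uniform and $\ell$-wise independent.

\begin{definition}
The \emph{table} of a key has a row for each pair $(i,v)$ with $1\le i\le n+2$
and $v\in\bits^{k+3-\sigma}$, and a column for each $u\in\bits^\sigma$. Its
entries are $S(h_i(vu))$. The key is \emph{good} if
\begin{itemize}
\item[(a)] every heavy string occurs in the table, and
\item[(b)] no selective seed matches $\ell$ or more entries of one row.
\end{itemize}
\end{definition}

The key of a seed $s$ is the one given by the initial bits of $G(s)$. A whole
row of its table can be computed in time $d^{O(1)}$.

\begin{lemma}\label{l.keys}
If the constant $a$ is large enough, then at least three quarters of the seeds
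have a good key.
\end{lemma}
\begin{proof}
By Fact~\ref{f.count} there are sets $X$ and $L$, both decided by circuits of
size $d^{O(1)}$ with SAT gates, with the following properties. The set $X$
contains all heavy strings, and $\Pr_r[S(r)=z]>2^{-k-1}$ for $z\in X$. The set
$L$ contains all selective seeds, and $\mu(s)<8D2^{-\sigma}$ for $s\in L$.
Call a key \emph{very good} if (a) holds for all strings in $X$ and (b) holds
for all seeds in $L$. We first show that a random key is very good with
probability at least $7/8$.

Fix $z\in X$ and $i$. The number of pairs $(v,u)$ with $S(h_i(vu))=z$ has mean
at least $4$. By pairwise independence its variance is at most its mean, so by
Chebyshev's inequality it is zero with probability at most $1/4$. The
probability that some $z\in X$ is missing from the table is therefore at most
$2^n4^{-n-2}\le1/16$.

Fix $s\in L$ and a row. By $\ell$-wise independence, the probability that $s$
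matches at least $\ell$ entries of the row is at most
\[
\binom{2^\sigma}{\ell}(8D2^{-\sigma})^\ell\le\frac{(8D)^\ell}{\ell!}
\le\Bigl(\frac{24D}{\ell}\Bigr)^\ell\le2^{-\ell}.
\]
There are at most $(n+2)2^{k+3}$ choices of seed and row, and
$(n+2)2^{k+3-\ell}\le1/16$.

Next we bound the size of a test for being very good. A key fails this test in
one of two ways. Either there is a $z\in X$ for which no $(i,v,u)$ has
$S(h_i(vu))=z$, or there are an $s\in L$, a row and $\ell$ distinct columns
whose entries $s$ matches. Each is an existential statement, with a witness of
length $d^{O(1)}$, about a circuit of size $d^{O(1)}$ with SAT gates. So the
test is performed by a circuit of size $d^{O(1)}$ with $\Sigma_2^p$ gates.

This size bound, like the bound $d^{O(1)}$ on the length of a key, holds for
all $\sigma$ with $2\sigma\le k$, and hence does not depend on $a$. Choose $a$
so that $d^a$ exceeds both bounds and also exceeds $8$. By Fact~\ref{f.prg},
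at least a fraction $7/8-1/8$ of the seeds have a very good key.
\end{proof}

\begin{theorem}\label{th.coding}
Assume {\rm(H)}. There is a constant $c$ with the following property. For
every $y$ and $d\ge2$ there is a set $F$ of at most $d^c$ strings, each of
complexity at most $c\log d$ given $y$, such that
\begin{itemize}
\item[{\rm(i)}] $K^{d^c}(x|y)\le-\log Q^d(x|y)+c\log n$ for all $x\notin F$;
\item[{\rm(ii)}] $K^{d^c}(x|y)\le-\log Q^d(x|y)+c\log d$ for all $x$.
\end{itemize}
\end{theorem}
Part (ii) is the bound \eqref{eq.AF} of \cite{AF09}, which comes out of the
same proof.
\begin{proof}
Raising $d$ to the next power of two can only increase $Q^d$, so we may assume
that $d$ is a power of two. For each pair $(n,k)$ with
$2\sigma\le k\le n\le d$, let $B$ be the set of seeds that are not selective
or do not have a good key. By Lemma~\ref{l.keys} we have $|B|\le2^{\sigma-1}$.
By Fact~\ref{f.disp} the set
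\[
F_{n,k}=\{z\in\bits^n:\Gamma(z)\subseteq B\}
\]
has fewer than $2^{2\sigma}$ members. It can be computed from $n,k,d,y$ by
exhaustive search, so each member has $K(z|y)\le2\sigma+O(\log d)=O(\log d)$.
Let $F$ be the union of these at most $d^2$ sets.

Now let $Q^d(x|y)>0$ and $k=\lceil-\log Q^d(x|y)\rceil$. If $k>n$, then the
literal program satisfies both bounds. If $k<2\sigma$, then $2^k=d^{O(1)}$ and
Lemma~\ref{l.list} applies. So let $2\sigma\le k\le n$. Then $x$ is heavy.

(i) Since $x\notin F_{n,k}$, some seed $s\notin B$ matches $x$. The key of $s$
is good, so $x$ occurs in some row $(i,v)$ of its table. The seed $s$ is
selective, so it matches fewer than $\ell$ entries of this row, and $x$ is one
of them. Let $j$ be its position among them.

The program for $x$ gives $n,k,\log d,i,j$ in self-delimiting form, followed
by $s$ and $v$. The five numbers are at most $n^{O(1)}$, because
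$\log d\le\sigma\le n$. They determine the lengths of $s$ and $v$. The total
length is thus
\[
O(\log n)+\sigma+(k+3-\sigma)=k+O(\log n).
\]
The program computes the key from $s$ and then computes row $(i,v)$. It uses
$s$ a second time to discard the entries that $s$ does not match, and prints
the $j$th remaining entry. This takes $d^{O(1)}$ steps.

(ii) Give $n,k,\log d$, any seed with a good key, and a row and column in
which $x$ occurs. This takes $k+\sigma+O(\log n)$ bits.
\end{proof}

\begin{corollary}\label{cor.dense}
Assume {\rm(H)}, and let $0<\delta\le1$. If $K(x|y)\ge\delta n$, then for
every $d$ we have $K^T(x|y)\le-\log Q^d(x|y)+O(\log n)$ with
$T=d^{O(1/\delta)}$.
\end{corollary}
\begin{proof}
Only the case $x\in F$ and $Q^d(x|y)\ge2^{-n}$ needs an argument. Then
$\delta n\le c\log d$, and Lemma~\ref{l.list} gives the time bound
$(d2^n)^{O(1)}=d^{O(1/\delta)}$.
\end{proof}

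We can now prove the converse of Remark~\ref{rem.easy}.

\begin{theorem}\label{th.depth}
Assume {\rm(H)}. Let $0<\delta\le1$ and $i\in\{1,2\}$. For all $x,y,b$,
\[
\ld3{b'}(x|y)\le\bigl(\ld ib(x|y)\bigr)^{O(1/\delta)},
\]
where $b'=b+O(\log n)$ if $\delta b\le K(x|y)$, and
$b'=(1+\delta)b+O(\log n)$ otherwise.
\end{theorem}
\begin{proof}
Let $d=\ld ib(x|y)$ be finite. If $b>n$, use the literal program. Otherwise,
by the definition of version 1, or by Lemma~\ref{l.bennett}(ii) for version 2,
\[
k=\lceil-\log Q^d(x|y)\rceil\le K(x|y)+b+O(\log n).
\]
If $x\notin F$, then Theorem~\ref{th.coding}(i) gives significance
$b+O(\log n)$ and time $d^c$. So let $x\in F$, and hence $K(x|y)\le c\log d$.

If $\delta b\le c\log d$, then $k=O(\delta^{-1}\log d)$. Lemma~\ref{l.list}
gives significance $b+O(\log n)$ and time $d^{O(1/\delta)}$.

If $\delta b>c\log d$, then $\delta b>K(x|y)$. Theorem~\ref{th.coding}(ii)
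gives time $d^c$ and significance
$b+c\log d+O(\log n)\le(1+\delta)b+O(\log n)$.
\end{proof}

Bennett's slow growth law, which says that a fast computation cannot create
much depth, now carries over to version 3.

\begin{corollary}
Assume {\rm(H)}. Suppose that a fixed algorithm turns $z$ into $x$ within $d$
steps, that $\ld3b(z)\le d$, and that $b\le K(x)$. Then
$\ld3{b+O(\log n)}(x)\le d^{O(1)}$, with constants depending on the algorithm.
\end{corollary}
\begin{proof}
The program $p$ that witnesses $\ld3b(z)$ has $|p|\le K(p)+b+O(1)$. A fixed
header turns it into a program for $x$, so $\ld2{b+O(1)}(x)\le d^{O(1)}$.
Apply Theorem~\ref{th.depth} with a small constant $\delta$.
\end{proof}

\begin{remark}\label{rem.needed}
Coding theorems with polynomial slowdown are known to imply lower bounds
\cite{Le06}. Excluding the strings of low complexity does not change this. By
counting, some $z\in\bits^m$ has $K^{2^m}(zu)\ge2m-1$ for more than half of
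the $u\in\bits^m$. The first such $z$ can be found in time $2^{O(m)}$. One of
these $u$ has $K(u)\ge m-1$, and then $K(zu)\ge m-O(1)$. If
$\mathrm{EXP}=\mathrm{BPP}$, then $-\log Q^d(zu)\le m+O(\log m)$ for some
$d=m^{O(1)}$. For large $m$ this contradicts the conclusion of
Theorem~\ref{th.coding}(i).
\end{remark}

\section{The Exceptional Strings}\label{sect.exceptions}

The fingerprint argument needs a string with enough complexity to supply a
seed. We show that relative to a random oracle this restriction is necessary.
Until further notice all machines have access to an oracle whose bits are fair
coin tosses. In $t$ steps a machine can make at most $t$ queries, each of
length at most $t$.

\begin{remark}\label{rem.rel}
For almost every oracle, the conclusions of Theorems~\ref{th.coding} and
\ref{th.depth} hold without (H). Let $\sigma=4\lceil\log t\rceil$, and read
the strings $G_t(s)$ from disjoint sets of oracle addresses of length $2t$.
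The proofs apply $G_t$ to two kinds of tests: whether $U$ prints a given
string within a given time, and whether a key is good. For each $t$ there are
$2^{O(t)}$ such tests, and they depend only on addresses of length at most
$t$. By Hoeffding's inequality a given test has error more than $1/t$ with
probability at most $2\exp(-2t^2)$. By the Borel--Cantelli lemma all tests
have error at most $1/t$ once $t$ is large, which we ensure by taking $a$
large. The rest of the proofs is unchanged.
\end{remark}

For the lower bounds we hide many preimages of one string in a random
function, in places where no short program finds two of them.

Let $N=2^n$ be large. Consider $N/256$ deterministic procedures, each of which
asks for at most $T$ values of a function $f:\bits^n\to\bits^n$ and prints at
most one string. Let $\Out(f)$ be the set of printed strings. Let $Z_J(f)$ be
the number of strings outside $\Out(f)$ that have at least $J$ preimages under
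$f$.

\begin{lemma}\label{l.plant}
Let $M,J,T$ be positive integers with $4MJT\le\sqrt N$, and let $f$ be
uniformly random.
\begin{itemize}
\item[{\rm(i)}] $\Pr[Z_J(f)\ge M]\ge N^{-2MJ}$.
\item[{\rm(ii)}] If $J=\lfloor n/(8\log n)\rfloor$, then
$\Pr[Z_J(f)\ge\sqrt N]\ge1/\sqrt N$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $P=MJ$. Choose $f$, strings $x_1,\ldots,x_M$ and points $r_{ij}$
($i\le M$, $j\le J$) uniformly and independently. If the $r_{ij}$ are
distinct, obtain $f^*$ from $f$ by setting $f^*(r_{ij})=x_i$. Say that the
experiment \emph{succeeds} if the $r_{ij}$ are distinct, the $x_i$ are
distinct, and no $x_i$ is in $\Out(f^*)$. We claim that
\begin{equation}\label{eq.success}
\Pr[\text{success}]\ge2^{-2P-2}.
\end{equation}

Write $f_{r,x}$ for $f$ with its value at $r$ replaced by $x$. Call $(r,x)$
\emph{safe} for $f$ if $x\notin\Out(f)\cup\Out(f_{r,x})$. For random $f,r,x$
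we have $\Pr[x\in\Out(f)]\le1/256$. The function $g=f_{r,x}$ is uniform and
independent of $r$, and $x=g(r)$. The expectation of $\sum_z|g^{-1}(z)|^2$ is
less than $2N$. So by the Cauchy--Schwarz inequality,
\[
\Pr[g(r)\in\Out(g)]\le\frac1N\sqrt{\frac N{256}\cdot2N}=\frac{\sqrt2}{16}.
\]
Thus a pair is unsafe with probability less than $1/8$. For at least half of
all $f$, at most a quarter of the pairs are unsafe. Fix such an $f$. There is
a set $X$ of exactly $N/2$ strings, and for each $x\in X$ a set $R_x$ of
exactly $N/2$ points, such that $(r,x)$ is safe for all $r\in R_x$.

With probability $2^{-M-P}\ge2^{-2P}$ we have $x_i\in X$ and
$r_{ij}\in R_{x_i}$ for all $i,j$. Condition on this event. Then the $x_i$ are
independent and uniform on $X$, and given these, the $r_{ij}$ are independent
and uniform on their sets $R_{x_i}$.

Let $q(r)$ be the number of procedures that ask for $r$ when run on $f$. The
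same procedures ask for $r$ when run on $f_{r,x}$. Since $\sum_rq(r)\le NT/256$,
the expectation of $q(r_{ij})$ is at most $T$. Take two different index pairs
$(i,j)$ and $(i',j')$, and run the $q(r_{ij})$ procedures on $f_{r_{ij},x_i}$.
There is a \emph{conflict} in either of two cases:
\begin{itemize}
\item $r_{i'j'}$ equals $r_{ij}$ or is asked for in one of these runs;
\item $i'\ne i$, and $x_{i'}$ equals $x_i$ or is printed in one of these runs.
\end{itemize}
Given $(r_{ij},x_i)$, the point $r_{i'j'}$ takes each value with probability
at most $2/N$, and so does $x_{i'}$ if $i'\ne i$. A conflict therefore has
probability at most $(2/N)(2+(T+1)T)\le8T^2/N$. There are fewer than $P^2$
ordered choices of the two index pairs, so with probability at least $1/2$
there is no conflict.

In that case the experiment succeeds. Indeed, run a procedure on $f^*$. If it
asks for no $r_{ij}$, then it behaves as on $f$, and by safety it prints no
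$x_i$. Otherwise let $r_{ij}$ be the first such point that it asks for. Its
run on $f_{r_{ij},x_i}$ also asks for $r_{ij}$, and hence for no other chosen
point. So the two runs coincide. The output is not $x_i$, by safety, and it is
no other $x_{i'}$, since there is no conflict. This proves \eqref{eq.success}.

(i) Given the $x_i$ and distinct $r_{ij}$, the function $f^*$ is uniform on a
fraction $N^{-P}$ of all functions. Success implies $Z_J(f^*)\ge M$. Hence
$\Pr[Z_J(f)\ge M]\ge2^{-2P-2}N^{-P}\ge N^{-2P}$.

(ii) Take $M=1$. For uniform and independent $f$ and $x$, let $Y=|f^{-1}(x)|$,
and let $I$ indicate that $Y\ge J$ and $x\notin\Out(f)$. In the experiment,
each outcome consisting of $f^*$, $x_1$ and $J$ distinct preimages of $x_1$ has
probability $N^{-N-1}$. Therefore
\[
\Pr[\text{success}]=\mathbf E[I\,Y(Y-1)\cdots(Y-J+1)]
\le\sqrt{\mathbf E[I]\,\mathbf E[Y^{2J}]}.
\]
All factorial moments of $Y$ are at most $1$. So $\mathbf E[Y^{2J}]$ is at
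most the number of partitions of $2J$ elements, which is at most $(2J)^{2J}$.
With \eqref{eq.success} this gives
\[
\mathbf E[Z_J(f)/N]=\mathbf E[I]\ge2^{-4}(8J)^{-2J}\ge2^{-4}N^{-1/4}
\ge2/\sqrt N .
\]
Since $Z_J(f)/N\le1$, the claim follows.
\end{proof}

\begin{theorem}\label{th.oracle}
Relative to almost every oracle the following holds for all large $n$, with
$T=2^{\lfloor n/4\rfloor}$.
\begin{itemize}
\item[{\rm(i)}] Let $\kappa,\gamma\ge0$ be integers with
$\kappa+\gamma\le n/8$, and let $d=2^{\kappa+\gamma}n^4$. There are $x$ of
length $n$ and $y$ with
\[
K(x|y)\ge\kappa,\qquad-\log Q^d(x|y)\le n-\gamma+O(1),\qquad K^T(x|y)>n-8.
\]
\item[{\rm(ii)}] Let $d=n^4$. There are $x$ of length $n$ and $y$ of length
$O(n)$ with $K(x|y)\ge n/2$ and
\[
-\log Q^d(x|y)\le n-\log n+\log\log n+O(1),\qquad K^T(x|y)>n-8.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For (i) put $M=2^\kappa$, $J=2^\gamma$, $V=M$ and $m=2MJ$. For (ii) put $M=1$,
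$J=\lfloor n/(8\log n)\rfloor$, $V=\sqrt N$ and $m=1$. In both cases
$4MJT\le\sqrt N$.

Consider the $N^{m+3}$ strings $y=1^n0w$ with $|w|=(m+3)n$. Let the $i$th bit
of $f_y(r)$ be the oracle bit at address $\langle y,r,i\rangle$. Different $y$
use disjoint blocks of addresses. For each string of length $n-8$ we have a
procedure: run $U$ for $T$ steps with that string on the program tape and
auxiliary input $y$, and give up if it asks for more program bits. Call $y$
\emph{suitable} if $Z_J(f_y)\ge V$ for these $N/256$ procedures. By
Lemma~\ref{l.plant}, for every setting of the oracle outside the block of $y$,
the probability that $y$ is suitable is at least $N^{-m}$.

To decide whether $y$ is suitable it is enough to inspect oracle bits in at
most $NT+1\le N^2$ blocks. Repeatedly take a $y$ whose block has not been
touched, and decide whether it is suitable. This can be done $N^{m+1}$ times.
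Each attempt succeeds with probability at least $N^{-m}$, whatever was seen
before. So the probability that no $y$ is suitable is at most $\exp(-N)$. The
sum of these bounds over all parameters converges. By the Borel--Cantelli
lemma, suitable strings almost surely exist for all large $n$.

Fix a suitable $y$. By Kraft's inequality, one of the strings $x$ counted by
$Z_J(f_y)$ has $K(x|y)\ge\log V$. It is not in $\Out(f_y)$, so $K^T(x|y)>n-8$.
A fixed machine reads $n$ program bits $r$ and prints $f_y(r)$ in $O(mn^2)$
steps. On $U$ this takes $O(mn^3)\le d$ steps. Since $x$ has at least $J$
preimages, $-\log Q^d(x|y)\le n-\log J+O(1)$.
\end{proof}

By part (ii), the error in Theorem~\ref{th.coding}(i) cannot be $o(\log n)$
relative to a random oracle. By part (i), the complexity threshold cannot be
$o(\log d)$. For example, take $\kappa=\gamma=\lfloor n/\log n\rfloor$. Then
$K(x|y)\ge\frac13\log d$, and for every polynomial slowdown the error is at
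least $n/\log n-O(1)$ once $n$ is large. The exponent $O(1/\delta)$ in
Corollary~\ref{cor.dense} and in both cases of Theorem~\ref{th.depth} is also
optimal there.

\begin{corollary}\label{cor.oracle}
Relative to almost every oracle, for every integer $e\ge1$, $\delta=1/(50e)$
and all large $n$, there are $x,y,d$ and $b\le n$ such that
$K(x|y)\ge\delta n$ and
\[
K^{d^e}(x|y)\ge-\log Q^d(x|y)+\delta n,\qquad
\ld3{(1+\delta)b+\delta n}(x|y)>\bigl(\ld2b(x|y)\bigr)^e.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th.oracle}(i) with $\kappa=\gamma=\lfloor n/(20e)\rfloor$.
Then $d^e\le T$, which gives the first inequality. By \eqref{eq.levin} and
Lemma~\ref{l.bennett}(i), we have $\ld2b(x|y)\le d$ for some
$b\le n-\gamma-K(x|y)+O(1)\le n$. Moreover,
\[
K(x|y)+(1+\delta)b+\delta n\le n-\gamma+2\delta n+O(1)\le n-8 .
\]
Every program for $x$ of at most this length takes more than $T\ge d^e$ steps.
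\end{proof}

The large errors above use a long auxiliary input. We now return to machines
without an oracle. If there is no auxiliary input, then a single explicit
string can supply the seed in place of $x$. For this we need a second
hypothesis, which is not a standard one. It says that time can be used to
produce short strings that are hard to produce in much less space.
\begin{itemize}
\item[(H$'$)] Some algorithm, given any large $t$, prints in time $t^{O(1)}$ a
string $z_t$ of length $(\log t)^{O(1)}$ such that no program shorter than
$\log t$ prints $z_t$ in space $t$.
\end{itemize}

\begin{theorem}\label{th.noaux}
Assume {\rm(H)} and {\rm(H$'$)}. For all $x,d,b$ and $i\in\{1,2\}$,
\[
K^{d^{O(1)}}(x)\le-\log Q^d(x)+O(\log n),\qquad
\ld3{b+O(\log n)}(x)\le\bigl(\ld ib(x)\bigr)^{O(1)}.
\]
\end{theorem}
\begin{proof}
The second inequality follows from the first as in Theorem~\ref{th.depth}. For
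the first we may assume, as in Theorem~\ref{th.coding}, that $d$ is a power of
two and that $k=\lceil-\log Q^d(x)\rceil$ satisfies $2\sigma\le k\le n$. Let
$B$ be the set of seeds without a good key. It contains at most a quarter of
the seeds, and membership can be decided from $n,k,d$ in space $d^{O(1)}$.

Let $t=d^e$ for a large constant $e$, and let $n'=|z_t|\le(e\log d)^{O(1)}$.
Since $z_t$ can be printed literally, (H$'$) gives $2n'+O(1)\ge e\log d$.
Hence $n'\ge2\sigma$. Let $\Gamma'$ be the map of Fact~\ref{f.disp} for length
$n'$.

Fewer than $2^{2\sigma}$ strings $z$ of length $n'$ have
$\Gamma'(z)\subseteq B$, and one can run through them in space $(dn')^{O(1)}$.
So each is printed in that space by a program of length
$2\sigma+O(\log d+\log n')$. For large $e$ this space is less than $t$ and
this length is less than $\log t$. Thus $z_t$ is not among them, and some seed
in $\Gamma'(z_t)$ has a good key.

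The program for $x$ gives $n,k,\log d$, the position of that seed in
$\Gamma'(z_t)$, and a row and column of its table in which $x$ occurs. The
position takes $O(\log n')=O(\log n)$ bits, because $\log d\le n$. The total
length is $k+O(\log n)$, and the running time is $d^{O(1)}$.
\end{proof}

\section{Conclusion}

Under the hardness hypothesis (H), the coding theorem holds with polynomial
slowdown and with an error that is logarithmic in the length of the string,
however long the running time. The only possible exceptions are strings whose
complexity is logarithmic in that time. Consequently the three versions of
logical depth agree, up to a polynomial in the time and a logarithm in the
significance, at all significance levels up to the complexity of the string.
With auxiliary input and relative to a random oracle, the error, the
complexity threshold and the dependence of the slowdown on $\delta$ are
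optimal up to constant factors.

We do not know whether (H) alone removes the exceptions when there is no
auxiliary input. We also do not know whether, with auxiliary input, their
existence follows from a standard assumption without an oracle.

\end{document}
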